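# A Sharp Sample Size Threshold for Reduced-Rank Multinomial Logistic Regression with Weak Signals on Replicated Orthogonal Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank constraint removes most of the parameters of a multinomial logistic model, so it might be expected to lower the sample size that maximum likelihood needs. We construct an example in which it does not. The design is a replicated orthogonal design with $s\to\infty$ predictors, there are $q=s^{o(1)}$ classes, the fitted rank $r\le q-2$ is fixed, and the signal is zero or sufficiently weak. Let $n_*=s\log s/\log\{q/(q-1)\}\approx qs\log s$, which is the existence threshold of the full-rank estimator. If $n/n_*\to\tau>1$, the rank-constrained estimator exists with probability tending to one, and its mean squared logit error is $(1+o(1))rqs/n$. If $0<\tau<1$, it either does not exist or has error growing as a power of $s$. For rank one, fixed $q$, and zero signal, the existence probability tends to zero when $\tau<1/2$ and stays away from zero and one when $1/2<\tau<1$. The proofs rest on a sharp inequality that identifies the log-linear models with the largest Bartlett correction.

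**Keywords:** Bartlett correction • existence of maximum likelihood estimates • multinomial logistic regression • reduced-rank regression

## 1. Introduction

Multinomial logistic regression relates a response with $q$ classes to a set of predictors. With $s$ relevant predictors it has $s(q-1)$ coefficients, and maximum likelihood becomes unreliable when this number is large. Restricting the coefficient matrix to rank $r$ leaves only $r(s+q-1-r)$ free parameters.

Wen et al. (2023) study the sparse reduced-rank multinomial logistic regression (SRRMLR) estimator. It maximizes the likelihood over matrices of rank at most $r$ with at most $s$ nonzero rows out of $p$. Their Theorem 1 bounds its squared error by a multiple of $rqs\log(pq)/n$. The theorem assumes that the fitted probabilities of the estimator itself stay away from zero and one. A parameter count suggests that this assumption should hold automatically at sample sizes far below $qs\log(pq)$.

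We show that this improvement is impossible in general. On an exactly orthogonal design, the estimator needs the whole product $qs\log(pq)$, including the logarithm.

### 1.1. Main Contributions

Our statistical results concern a replicated orthogonal design with $p=s$, a fixed rank $r\le q-2$, $q=s^{o(1)}$ classes, and zero or weak signals.

First, we find the consistency threshold of the global solution, with its exact constant. It does not depend on $r$ and equals the threshold of the full-rank model. Above it we obtain the exact first-order error. Below it, every solution has polynomially diverging error.

Second, we identify the cause. Among all log-linear models of a given dimension, the Bartlett correction at the uniform distribution is largest exactly for those that isolate single classes and pool the others. We prove this with a stability bound that is uniform in $q$. The correction draws the fitted row space toward these models, which are the ones that a single empty cell can destabilize.

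Third, we show that existence has no sharp threshold at rank one. For fixed $q$ and zero signal, there is a range of sample sizes, spanning a factor of two, in which existence and nonexistence both have nonvanishing probability. For three classes, each has limiting probability $1/2$.

### 1.2. Literature Review

Reduced-rank multinomial models go back to Anderson (1984) and Yee and Hastie (2003), and Bura et al. (2018) give their fixed-dimensional asymptotic theory. On our design, the model is a version of the association model of Goodman (1979) without column effects. For squared loss, Bunea et al. (2012) and She (2017) obtain rates that are additive in $s$ and $q$.

The closest work concerns existence of the estimator when the parameter space is linear. Existence is then decided by separation or by the pattern of empty cells (Albert and Anderson 1984, Fienberg and Rinaldo 2012, Sablica et al. 2026). Candès and Sur (2020) find a sharp transition for binary regression with Gaussian predictors. These criteria do not settle the rank-constrained problem, in which the data also choose the linear space. Theory for low-rank binary models usually avoids the question by bounding the parameters (Davenport et al. 2014, Chen et al. 2019). We know of no earlier sharp threshold for the unbounded reduced-rank multinomial estimator.

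The expansion of the expected likelihood ratio that we use is classical (Lawley 1956, McCullagh and Cox 1986). So is the observation that profiling out many parameters biases a likelihood (Neyman and Scott 1948). Our contribution is the maximization of this bias over all row spaces and the analysis of its consequences.

### 1.3. Organization

Section 2 gives the construction and the extremal inequality. Section 3 states the statistical results, and Section 4 discusses their scope. The proofs are in the appendix.

## 2. Model and Construction

We write $|a|$ for the Euclidean norm, $e_k$ for a coordinate vector, and $\mathbf 1$ for the all-ones vector. The vector $a^\circ$ is $a$ minus its mean coordinate, and $x_\pm=\max(\pm x,0)$.

### 2.1. The SRRMLR Estimator

For $C\in\mathbb R^{p\times(q-1)}$, observation $i$ has logit vector $\theta=(0,x_i^\top C)$ and falls in class $k$ with probability proportional to $e^{\theta_k}$. The labels are independent, with true coefficient matrix $C^*$. Let $L$ be the average negative log-likelihood. A *solution* is a global minimizer $\hat C$ of
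$$
\min_C L(C)\quad\text{s.t.}\quad \operatorname{rank}(C)\le r,\quad \|C\|_{2,0}\le s,\tag{1}
$$
where $\|C\|_{2,0}$ counts nonzero rows. We measure error by $\mathcal E(\hat C-C^*)$, where
$$
\mathcal E(C)=\frac1n\sum_{i=1}^n\big|(0,x_i^\top C)^\circ\big|^2 .
$$
This loss does not depend on the reference class. When $X^\top X=nI$, we have $\mathcal E(C)\le\|C\|_F^2\le q\,\mathcal E(C)$, so our lower bounds also apply to the Frobenius error.

### 2.2. Replicated Orthogonal Design

Take $p=s$ and any $s\times s$ matrix $H$ with $H^\top H=sI$, such as a Hadamard matrix. Form $X$ by repeating each row of $H$ exactly $d$ times. Then $n=sd$ and $X^\top X=nI$.

Let $N_j\in\mathbb N^q$ contain the class counts at the $j$th design point. We call $N_j$ a *row* of the count table and its entries *cells*. The average cell count is $m=d/q$.

Let $\mathcal W$ be the set of $(r+1)$-dimensional subspaces of $\mathbb R^q$ that contain $\mathbf 1$. For $W\in\mathcal W$, define
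$$
\ell(N,\theta)=N^\top\theta-d\log\Big(\frac1q\sum_ke^{\theta_k}\Big),\qquad
g(N,W)=\sup_{\theta\in W}\ell(N,\theta),\qquad
G(W)=\sum_{j=1}^sg(N_j,W).
$$
Note that $0\le g\le d\log q$. Because $H$ is invertible, solving (1) amounts to choosing a maximizer $W$ of $G$ together with logits $\hat\theta_j\in W$ that attain every $g(N_j,W)$.

An empty cell does not by itself cause trouble. If cell $k$ is the only empty cell of $N$, the supremum $g(N,W)$ is attained unless $e_k\in W$. The issue is therefore which subspace the likelihood chooses.

### 2.3. Extremal Row Spaces

For $W\in\mathcal W$, let $\Pi$ be the orthogonal projection onto $W$, let $Q=I-\Pi$, and let $h$ be the diagonal of $\Pi$. Define
$$
B(W)=\sum_{k,l}\Pi_{kl}^3-\frac32|Qh|^2 .
$$
Under uniform class probabilities, the Bartlett correction to the mean $r/2$ of $g(N,W)$ is $\{B(W)-1/q\}/(12m)$; see (4) below.

For a set $J$ of $r$ classes, put $W_J=\operatorname{span}(\mathbf 1,e_k:k\in J)$, with projections $\Pi_J$ and $Q_J=I-\Pi_J$. Let $\rho(W)=\min_J\|\Pi Q_J\|_F$.

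**Proposition 1** (Largest Bartlett Correction). *For all $1\le r\le q-2$ and all $W\in\mathcal W$,*
$$
B(W)\le r+\frac1{q-r}-\frac{\rho(W)^2}{16(r+1)} .
$$
*Every $W_J$ attains the value $r+1/(q-r)$.*

## 3. Theoretical Properties

### 3.1. Preliminaries

All limits are taken as $s\to\infty$ on the design of Section 2.2. "With high probability" means with probability tending to one. Set
$$
n_*=\frac{s\log s}{\log\{q/(q-1)\}},\qquad\text{so that}\qquad (q-1)s\log s\le n_*\le qs\log s .
$$

**Condition 1.** *The rank $r\ge1$ is fixed, $q\ge r+2$, $\log q=o(\log s)$, and $n/n_*\to\tau\in(0,\infty)$.*

**Condition 2.** *For some fixed $\kappa\in[0,1)$, we have $\|XC^*\|_F^2\le s^\kappa$. The largest absolute entry of $XC^*$ tends to zero.*

**Remark 1.** The design satisfies Conditions 3.1 and 3.2 of Wen et al. (2023) with the ideal constants $c_-(s)=c_+(s)=1$ and $\theta_s=0$. All true class probabilities on the design are $(1+o(1))/q$. The case $\kappa=0$ includes $C^*=0$. It also includes matrices with rank exactly $r$ and exactly $s$ nonzero rows.

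### 3.2. Main Results

The first result says that the fitted row space nearly isolates $r$ classes.

**Proposition 2** (Localization). *Under Conditions 1 and 2, there is $\eta>0$ such that, with high probability, every $W$ with $G(W)\ge\min_JG(W_J)$ satisfies $\rho(W)=o(s^{-\eta})$, uniformly in $W$.*

Localization determines the error on both sides of the threshold.

**Theorem 1** (Error of the Global Solution). *Under Conditions 1 and 2, the following hold with high probability.*

*(i) If $\tau>1$, then (1) has a solution, and every solution satisfies*
$$
\mathcal E(\hat C-C^*)=(1+o(1))\frac{rqs}{n}\longrightarrow0 .
$$

*(ii) If $\tau<1-\kappa$, then every solution of (1), if there is one, satisfies*
$$
\mathcal E(\hat C-C^*)\ge s^{\min(\tau,\,1-\kappa-\tau)-o(1)}\longrightarrow\infty .
$$

For $\kappa=0$ the threshold is exactly $n_*$, whatever the fixed rank. The full-rank estimator exists if and only if no cell is empty, and the cell counts in Appendix A.5 show that its threshold is also $n_*$.

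At rank one we can separate nonexistence from divergence.

**Theorem 2** (Existence at Rank One). *Assume Conditions 1 and 2 with $r=1$, and let $P_s$ be the probability that (1) has a solution.*

*(i) If $\tau<(1-\kappa)/2$, then $P_s\to0$.*

*(ii) If $C^*=0$, $q$ is fixed, and $1/2<\tau<1$, then $0<\liminf P_s\le\limsup P_s<1$. If also $q=3$, then $P_s\to1/2$.*

**Remark 2.** These results limit improvements of Theorem 1 of Wen et al. (2023) in three ways. Take $\kappa=0$.

- **The assumption on fitted probabilities cannot be dropped.** For $\tau<1$, the quantity $rqs\log(pq)/n$ is bounded, whereas the error of every solution diverges. By Theorem 2(ii), such solutions do occur.
- **The required sample size cannot be made additive.** Take $q=\lceil e^{\sqrt{\log s}}\rceil$ and $\tau=1/2$. The estimator fails although $n$ exceeds $r(s+q)$ times every power of $\log(pq)$.
- **The product $rqs$ cannot be reduced.** For $\tau>1$, the logarithm disappears from $\mathcal E$, and the remaining rate is exact.

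**Remark 3.** The divergence is a property of estimator (1), and a standard argument shows that bounding the logits prevents it. Suppose $\operatorname{rank}(C^*)\le r$ and all entries of $XC^*$ lie in $[-b,b]$. Add this constraint to (1). Let $\Xi$ be the $s\times q$ matrix of centered logit errors, and let $Y$ have rows $Y_j=N_j-\mathbb EN_j$. Strong concavity gives
$$
\tfrac12me^{-2b}\|\Xi\|_F^2\le\sqrt{2r}\,\|Y\|_{\rm op}\|\Xi\|_F .
$$
For $q\le\sqrt s$, we have $\mathbb E\|Y\|_{\rm op}^2\le\|\mathbb EY^\top Y\|_{\rm op}+(\sum_j\mathbb E|Y_j|^4)^{1/2}=O_b(sm)$. The expected error is therefore $O_b(rqs/n)$ on both sides of $n_*$.

## 4. Discussion

With a weak signal, all row spaces have the same expected profile likelihood to first order. The Bartlett correction breaks the tie in favor of spaces that isolate single classes. Empty cells in those classes then affect the reduced-rank fit at the same sample size as the full-rank fit.

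The example uses $p=s$, so the row constraint is inactive and the logarithm is not a cost of variable selection. The results concern global solutions and make no claim about an algorithm stopped after finitely many iterations. We have not treated strong signals or Gaussian designs. For $r\ge2$, we prove that the estimator is nonexistent or divergent below the threshold, but we do not determine the probabilities of these two outcomes.

## Appendix. Proofs

Throughout, $K$ denotes a positive constant that may depend on $r$ but not on $q$ or $s$. Factors $s^{o(1)}$ are deterministic and uniform over rows and subspaces. Condition 1 gives $m\asymp\log s$, $d=s^{o(1)}$, and $(1-1/q)^d=s^{-\tau+o(1)}$. We write $\mathbb P_0,\mathbb E_0$ for probability and expectation under $C^*=0$.

### A.1. Proof of Proposition 1

The value at $W_J$ follows by direct calculation. For general $W$, put
$$
t=q-r-1\ge1,\qquad\gamma=\mathbf 1-h,\qquad S=\sum_k\gamma_kh_k,\qquad y=|Qh|^2=|Q\gamma|^2 .
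$$
Then $\sum_k\gamma_k=t$ and $|\gamma|^2=t-S$. The entrywise square $\Pi\circ\Pi$ is positive semidefinite, so $\operatorname{tr}\{(\Pi\circ\Pi)Q\}\ge0$. This gives
$$
\sum_{k,l}\Pi_{kl}^3\le|h|^2=r+1-S .
$$

Let $a_k=\Pi e_k$ and $\bar a=\Pi\gamma/t$. The weighted variance of these vectors is
$$
V=\sum_k\gamma_k|a_k-\bar a|^2=S-\frac{|\Pi\gamma|^2}{t}=S-\frac{t-S-y}{t}.
$$
Thus $(t+1)S=tV+t-y$, and
$$
r+\frac1{t+1}-B(W)\ \ge\ S-\frac t{t+1}+\frac32y\ \ge\ \frac V2+y .
$$

Set $a=1/\{8(r+1)\}$. Suppose first that at most $r$ of the $\gamma_k$ are below $a$, and choose $J$ to contain their indices. A sum of squared deviations is smallest about the mean, so
$$
V\ge a\sum_{k\notin J}|a_k-\bar a|^2\ge a\|\Pi Q_J\|_F^2 .
$$
This proves the claim in the first case.

Otherwise, some set $I$ of $r+1$ indices has $\gamma_k<a$. Then $\sum_{k\notin I}h_k=\sum_{k\in I}\gamma_k<1/8$, so $S<1/4$. Hence $y\ge t-(t+1)/4\ge1/2$. The claim follows because $\rho(W)^2\le r+1$. ∎

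### A.2. The Expected Profile Likelihood

Put $v=N/m-\mathbf 1$. For a unit vector $a$, under $\mathbb P_0$, the variable $a^\top v$ is a sum of independent centered terms bounded by $1/m$, with total variance at most $1/m$. Bernstein's inequality gives, for some $\eta_0>0$ and uniformly in $a$ and $W$,
$$
\mathbb E_0|a^\top v|^5\le Km^{-5/2},\qquad \mathbb P_0(|\Pi v|>1/16)\le s^{-\eta_0}.\tag{2}
$$

Fix a smooth function $\chi$ with values in $[0,1]$, equal to one on $[0,1/8]$ and zero on $[1/4,\infty)$. Define
$$
\tilde g(N,W)=\chi(|\Pi v|)\,g(N,W),\qquad \Phi(W)=\mathbb E_0\tilde g(N,W).
$$
By symmetry, $\Phi(W_J)=\Phi_0$ does not depend on $J$.

**Lemma 1.** *For large $s$, we have $\Phi(W)\le\Phi_0-\rho(W)^2/(Km)$ for all $W\in\mathcal W$.*

**Proof.** *Step 1: expansion of $g$.* Because $\mathbf 1\in W$, optimizing over the multiple of $\mathbf 1$ shows that
$$
g(N,W)=m\sup_{\theta\in W}\{v^\top\theta-F(\theta)\},\qquad F(\theta)=\sum_k(e^{\theta_k}-1-\theta_k).
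$$
On the unit ball, $\nabla^2F\succeq e^{-1}I$, and every derivative of $F$ has multilinear operator norm at most $e$. Neither bound depends on $q$.

Let $U$ be an orthonormal basis matrix of $W$. Write $x=U^\top v$, $z=Ux$, and $g=m\psi(x,U)$. For $|x|\le1/4$, the maximizer lies in the open unit ball and solves $\Pi(e^\theta-\mathbf 1)=z$. With powers taken entrywise, it is $z-\Pi z^2/2+O(|z|^3)$, and
$$
\psi=\frac{|z|^2}2-\frac16\sum_kz_k^3+\frac18|\Pi z^2|^2-\frac1{24}\sum_kz_k^4+O(|z|^5).\tag{3}
$$

*Step 2: derivatives of the remainder.* Two elements of $\mathcal W$ can be joined within $\mathcal W$ by rotating through their principal angles. At unit speed, this geodesic has a basis $U(\sigma)$ whose derivatives all have Frobenius norm at most one. By the implicit function theorem and the bounds on $F$, derivatives of $\psi(x,U(\sigma))$ up to order seven are bounded by $K$ for $|x|\le1/4$.

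Let $R(x,\sigma)$ be $\chi(|x|)\psi$ minus the polynomial in (3). It vanishes to fifth order at $x=0$ for every $\sigma$. Therefore
$$
|\partial_x^i\partial_\sigma^jR|\le K|x|^{5-i}\qquad\text{for all }x\text{ and }i+j\le2 .
$$
By (2) and the chain rule, $m\,\mathbb E_0R(U(\sigma)^\top v,\sigma)$ has second derivative at most $Km^{-3/2}$ in absolute value.

*Step 3: moments.* Put $P=\Pi-\mathbf 1\mathbf 1^\top/q$. Then $\operatorname{Cov}_0(z)=P/m$ and $\mathbb E_0z_k^3=m^{-2}\sum_lP_{kl}^3$. The fourth cumulant of $v$ is $m^{-3}$ times a multilinear form of norm at most $4$. Its contribution to $\Phi$ is $O(m^{-2})$, also after two derivatives in $\sigma$.

The cubic term and the Gaussian pairings in the quartic terms contribute $1/m$ times
$$
-\frac16\sum P_{kl}^3+\frac14\Big(\sum P_{kl}^3+\frac rq\Big)-\frac18|Qh|^2 .
$$
Because $\sum\Pi_{kl}^3=\sum P_{kl}^3+(3r+1)/q$, we obtain
$$
\Phi(W)=\frac r2+\frac{B(W)-1/q}{12m}+m^{-3/2}R_1(W).\tag{4}
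$$
Here $R_1$ is smooth, is invariant under permutations of the classes, and has second derivative bounded by $K$ along unit-speed geodesics.

*Step 4: symmetry.* The gradient of $R_1$ at $W_J$ is a linear map from $W_J\cap\mathbf 1^\perp$ to $W_J^\perp$ that is invariant under permutations of $J^c$. These permutations fix $W_J$ pointwise and have no common nonzero fixed vector in $W_J^\perp$. The gradient is therefore zero.

The geodesic distance from $W$ to $W_J$ is at most $(\pi/2)\|\Pi Q_J\|_F$. Hence $R_1(W)-R_1(W_J)\le K\rho(W)^2$ for a nearest $J$. Proposition 1 and $m\to\infty$ complete the proof. ∎

### A.3. Proof of Proposition 2

**Lemma 2.** *Let $\lambda$ range over a subset of a Euclidean ball of radius at most $s$ and dimension $s^{o(1)}$. Suppose $\varphi(N,\lambda)$ is bounded by $s^{o(1)}$, is $s$-Lipschitz in $\lambda$, and vanishes for $N$ outside a fixed set of $\mathbb P_0$-probability at most $\pi_s$. Under Conditions 1 and 2, with high probability,*
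$$
\sup_\lambda\Big|\sum_j\varphi(N_j,\lambda)-s\,\mathbb E_0\varphi(N,\lambda)\Big|\le s^{o(1)}\big(\sqrt{\pi_s s^{1+\kappa}}+s^\kappa\big).
$$
*This holds simultaneously for $s^{o(1)}$ such families.*

**Proof.** An $s^{-2}$-net has $\exp(s^{o(1)})$ points and gives discretization error at most $2$. By Bernstein's inequality and a union bound, the failure event $\mathcal F$ satisfies $\mathbb P_0(\mathcal F)\le\exp(-s^\kappa\log s)$.

The Hessian of log-sum-exp is at most $I$, so $\mathrm{KL}(\mathbb P_{C^*}\|\mathbb P_0)\le s^\kappa$. The data processing inequality now gives $\mathbb P_{C^*}(\mathcal F)\le(s^\kappa+\log2)/(s^\kappa\log s)\to0$. ∎

Apply Lemma 2, with parameter $\Pi$, to $\tilde g$ and to $1-\chi(|\Pi v|)$. Both have Lipschitz constant $s^{o(1)}$, by Step 2 above and $|v|\le q$. Since $0\le g-\tilde g\le(1-\chi)d\log q$, (2) gives
$$
\sup_W|G(W)-s\Phi(W)|\le s^{1-3\eta}
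$$
for any fixed $\eta>0$ with $3\eta<\min\{\eta_0,(1-\kappa)/2\}$. If $G(W)\ge\min_JG(W_J)$, Lemma 1 then yields $\rho(W)^2\le Kms^{-3\eta}$. ∎

### A.4. The Likelihood Near an Extremal Space

Let $\Delta$ be a matrix with columns $\delta_k\in W_J^\perp$, $k\in J$, and write $\|\Delta\|$ for its Frobenius norm. Set
$$
W_J(\Delta)=\operatorname{span}(\mathbf 1,e_k+\delta_k:k\in J),\qquad D(N,\Delta)=g(N,W_J(\Delta))-g(N,W_J).
$$

Every space near $W_J$ has this form, because it is the graph of a linear map whose singular values are the tangents of the principal angles. The Gram matrix of $(e_k^\circ)_{k\in J}$ has eigenvalues in $[2/(r+2),1]$. Thus $\|\Delta\|$ and $\|\Pi Q_J\|_F$ agree locally up to a factor $K$. By Proposition 2, we may restrict attention to $\|\Delta\|\le s^{-\eta}$, and we do so from now on.

Modulo $\mathbf 1$, the elements of $W_J(\Delta)$ are $u+\Delta u$, where $u\in\mathbb R^J$ is extended by zeros. Put $\nu=\sum_{l\notin J}N_l$. Call a row *regular* if $\nu>0$ and $N_k>0$ for all $k\in J$. For a regular row, the maximizer at $\Delta=0$ is $\hat u_k=\log\{(q-r)N_k/\nu\}$. Define
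$$
\Lambda_J=\sum_{j\text{ regular}}Q_JN_j\hat u_j^\top .
$$

**Lemma 3** (Regular Rows). *With high probability, for all $J$ and $\|\Delta\|\le s^{-\eta}$, we have $\|\Lambda_J\|\le s^{(1+\kappa)/2+o(1)}$ and*
$$
-s^{1+o(1)}\|\Delta\|^2\le\sum_{j\text{ regular}}D(N_j,\Delta)-\langle\Lambda_J,\Delta\rangle\le-s^{1-o(1)}\|\Delta\|^2 .
$$
*The maximizer for each regular row is $\hat u+O(s^{o(1)}\|\Delta\|)$.*

**Proof.** At $(\hat u,0)$, the negative Hessian of $\ell(N,u+\Delta u)$ in a direction $a\in\mathbb R^J$ is $d$ times a variance. It is at least $d\sum_k(N_k/d)(\nu/d)a_k^2\ge|a|^2/d$. Within unit distance of this point, all derivatives up to order four are at most $s^{o(1)}$. The implicit function theorem gives the assertion about the maximizer and
$$
D(N,\Delta)=N^\top\Delta\hat u+\mathcal Q_N(\Delta)+O(s^{o(1)}\|\Delta\|^3),
$$
where $\mathcal Q_N$ is a quadratic form of norm at most $s^{o(1)}$. The linear term has this form because the fitted counts at $\Delta=0$ are constant on $J^c$. Its $\mathbb P_0$-mean over regular rows is zero by exchangeability. Lemma 2 therefore bounds $\Lambda_J$.

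If $|\Pi_Jv|\le1/16$, the row is regular and $g=\tilde g$ near $\Delta=0$. For every row, the second derivatives of $\tilde g$ at $\Delta=0$ are at most $s^{o(1)}$. By (2), the form $\mathbb E_0[\mathcal Q_N1_{\rm regular}]$ thus differs from the quadratic Taylor term of $\Phi(W_J(\Delta))$ by at most $s^{-\eta_0+o(1)}\|\Delta\|^2$.

By Lemma 1, that Taylor term is at most $-\|\Delta\|^2/(Km)$. Apply Lemma 2 to the coefficients of $\mathcal Q_N1_{\rm regular}$. Both the sampling error and the summed cubic remainder are $o(s/m)\|\Delta\|^2$, which proves the lemma. ∎

For the other rows we use an exact decomposition. For $y\in W_J^\perp$, define
$$
A(y)=\log\Big(\frac1{q-r}\sum_{l\notin J}e^{y_l}\Big),\qquad f(y)=N^\top y-\nu A(y),\qquad T(u)=g(N,W_J)-\ell(N,u).
$$
Then $0\le A(y)\le|y|$, the function $f$ is $2d$-Lipschitz, and $\inf T=0$. Direct calculation gives $\ell(N,u+y)=\ell(N,u-A(y)\mathbf 1_J)+f(y)$. Hence
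$$
D(N,\Delta)=\sup_u\big\{f(\Delta u)-T(u-A(\Delta u)\mathbf 1_J)\big\}.\tag{5}
$$
Let $f^*(N,\delta)=\sup_{w\ge0}f(-w\delta)\ge0$. This depends only on the direction of $\delta$.

**Lemma 4** (Rows with Empty Cells). *Let $k\in J$ and $\|\Delta\|\le s^{-\eta}$, with $s$ large.*

*(a) For every row, $\liminf_{\varepsilon\downarrow0}D(N,\varepsilon\Delta)\ge0$. If $N_k=0$, this lower limit is at least $f^*(N,\delta_k)$.*

*(b) If $k$ is the only empty cell, then $D(N,\Delta)\le f^*(N,\delta_k)+s^{o(1)}\|\Delta\|$.*

*(c) If $r=1$ and $N_k=0$, then $D(N,\delta)\le f^*(N,\delta)-(\delta^\top N)_+$. If also $|\delta|\ge1/s$, then $D(N,\delta)\ge f^*(N,\delta)-s^{o(1)}|\delta|$.*

**Proof.** (a) Fix $u^0$ and $w\ge0$, with $w=0$ unless $N_k=0$. In (5) for $\varepsilon\Delta$, take
$$
u=u^0+A(-w\delta_k)\mathbf 1_J-(w/\varepsilon)e_k .
$$
Then $\varepsilon\Delta u\to-w\delta_k$. Lowering the logit of an empty cell decreases $T$, so the lower limit is at least $f(-w\delta_k)-T(u^0)$. Now optimize over $u^0$ and $w$.

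(b) It suffices to consider $\theta=u+\Delta u$ with $\ell(N,\theta)\ge0$. Each nonempty cell then has fitted probability at least $q^{-d}$. Thus $\theta_l\ge\max\theta-d\log q$ for $l\ne k$. Because $\theta$ averages to zero on $J^c$, we have $0\le\max\theta\le d\log q$. It follows that $u=-we_k+b$ with $w\ge0$ and $\max_l|b_l|\le d\log q$. Use (5), $T\ge0$, and the Lipschitz bound on $f$.

(c) Here $\nu=d$ and
$$
T(u)=d\log\Big(1+\frac{e^u}{q-1}\Big)\ge m\log(1+e^u).
$$
Put $a=\delta^\top N$, so $|a|\le d|\delta|=o(1)$. We bound the expression inside the supremum in (5) in three cases.

- If $u>0$, then $u-A(u\delta)\ge u/2$. The expression is at most $|a|u-m(\log2+u/4)\le-|a|$.
- If $u\le0$ and $a\le0$, it is at most $f^*(N,\delta)$.
- If $u\le0$ and $a>0$, put $x=-u+A(u\delta)\ge0$. Then $f(u\delta)\le-ax$ and $T(-x)\ge me^{-x}/2\ge ae^{-x}$. The expression is at most $-a(x+e^{-x})\le-a$.

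For the lower bound, take $u=-w-\log^2s$. The expression is at least $f(-w\delta)-2d|\delta|\log^2s-de^{-\log^2s}$. Optimize over $w\ge0$. ∎

### A.5. Proof of Theorem 1

**Part (i).** By Condition 2, each cell is empty with probability $s^{-\tau+o(1)}$. For $\tau>1$, a union bound shows that no cell is empty with high probability. Then $L$ is coercive, and a solution exists because the feasible set is closed.

All rows are regular. By Proposition 2 and Lemma 3, every solution satisfies, for some $J$,
$$
\mathcal E(\hat C)=\frac1s\sum_j|\hat u_j^\circ|^2+O(s^{-\eta+o(1)}).
$$
When $z=\Pi_Jv$ has $|z|\le1/16$, we have $\hat u^\circ=z+O(|z|^2)$. Since $\mathbb E_0|z|^2=r/m$, (2) and Lemma 2 give $\mathcal E(\hat C)=(r+o(1))/m$. Finally, $\sqrt{\mathcal E}$ is a norm and $\mathcal E(C^*)\le s^\kappa/n=o(1/m)$. The claim follows from $1/m=qs/n$.

**Part (ii).** *Step 1: counting empty cells.* Let $k\in J$, and let $\omega\in W_J^\perp$ be a unit vector. Under $\mathbb P_0$, given $N_k=0$, the variable $\omega^\top N$ has mean zero, variance $d/(q-1)\ge1$, and absolute value at most $d$. Its positive and negative parts therefore each have mean at least $1/(2d)$.

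Because $\kappa<1-\tau$, Lemma 2 gives, uniformly in $J$, $k$, and $\omega$,
$$
\#\{j:N_{jk}=0\}=s^{1-\tau+o(1)},\qquad\sum_{j:N_{jk}=0}(\omega^\top N_j)_\pm\ge s^{1-\tau-o(1)}.\tag{6}
$$
The $\mathbb P_0$-probability of two or more empty cells in a row is at most $q^2(1-2/q)^d\le s^{-2\tau+o(1)}$. By Lemma 2, there are at most $s^{o(1)}(s^{1-2\tau}+s^\kappa)$ such rows.

*Step 2: the fitted space is very close to $W_J$.* Let $W_J(\Delta)$ be the space of a solution. Optimality gives
$$
0\le\sum_j\Big\{D(N_j,\Delta)-\liminf_{\varepsilon\downarrow0}D(N_j,\varepsilon\Delta)\Big\}.\tag{7}
$$
Since $q-r\ge2$, a nonregular row has either exactly one empty cell, which lies in $J$, or at least two. Use Lemma 4(a) for all the lower limits. Use Lemma 3 for regular rows, Lemma 4(b) for nonregular rows with one empty cell, and $D\le d\log q$ for the rest. This gives
$$
s\|\Delta\|^2\le s^{o(1)}\Big\{\big(s^{(1+\kappa)/2}+s^{1-\tau}\big)\|\Delta\|+s^{1-2\tau}+s^\kappa\Big\}.
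$$
Consequently,
$$
\|\Delta\|^2\le s^{o(1)}\big(s^{\kappa-1}+s^{-2\tau}\big).\tag{8}
$$

*Step 3: a small $\Delta$ forces large logits.* Fix $k\in J$ and a row with $N_k=0$. Let $\hat\theta=u+\Delta u$ be its fitted logits, and let $\mu$ be its fitted counts. Stationarity in $u_k$ gives
$$
\delta_k^\top(N-\mu)=\mu_k>0.\tag{9}
$$
In particular, $\delta_k\ne0$. With $\omega=\delta_k/|\delta_k|$, (9) implies $|\omega^\top\mu|\ge(\omega^\top N)_-$.

On $J^c$, the vector $\mu$ is the softmax of $\Delta u$ multiplied by a number in $(0,d]$. Softmax is 1-Lipschitz, and its value at zero is orthogonal to $\omega$. Hence $|\omega^\top\mu|\le d\|\Delta\||u|$.

Each $u_l$ equals $\hat\theta_l$ minus the average of $\hat\theta$ on $J^c$, so $|u|^2\le4r|\hat\theta^\circ|^2$. By (6) and the Cauchy–Schwarz inequality,
$$
\mathcal E(\hat C)\ge\frac{\sum_{j:N_{jk}=0}(\omega^\top N_j)_-^2}{4rsd^2\|\Delta\|^2}\ge\frac{s^{-\tau-o(1)}}{\|\Delta\|^2}.
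$$
Substituting (8) and using $\mathcal E(C^*)\to0$ proves the claim. ∎

### A.6. Proof of Theorem 2

Here $J=\{k\}$, and we write $W_k$, $Q_k$, and $\Lambda_k$.

**Part (i).** Suppose a solution exists, with space $W_k(\delta)$. By (6) and (9), $\delta\ne0$. A nonregular row has $N_k=0$ or $N_k=d$. In the second case $g(N,W_k)=d\log q$, so $D\le0$.

By Lemma 3, Lemma 4(a) and (c), and (6), the right side of (7) is at most
$$
\big(s^{(1+\kappa)/2+o(1)}-s^{1-\tau-o(1)}\big)|\delta| .
$$
This is negative for $\tau<(1-\kappa)/2$, which is a contradiction.

**Part (ii).** We take $\kappa=0$, and constants may now depend on $q$. With high probability no row has two empty cells, and the number $M_k$ of rows with cell $k$ empty is $s^{1-\tau+o(1)}$. Condition on such a pattern of empty cells. The rows remain independent. Call a row *full* if it has no empty cell.

*Step 1: local bounds.* For unit $\omega\in W_k^\perp$, put
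$$
Z_k(\omega)=\sum_{j:N_{jk}=0}f^*(N_j,\omega)\le s^{1-\tau+o(1)} .
$$
Lemmas 3 and 4(c) give, for $0<\varepsilon\le s^{-\eta}$,
$$
G(W_k(\varepsilon\omega))-G(W_k)\le Z_k(\omega)+\varepsilon\Lambda_k^\top\omega-s^{1-o(1)}\varepsilon^2\le Z_k(\omega)+s^{o(1)}.\tag{10}
$$
At $\varepsilon=s^{-3/4}$, they also give
$$
G(W_k(\varepsilon\omega))-G(W_k)\ge Z_k(\omega)+\varepsilon\big\{\Lambda_k^\top\omega-o(\sqrt s/\log s)\big\}.\tag{11}
$$
By Lemma 4(a), $\sup G\ge G(W_k)+\max Z_k$ for every $k$.

We use the Jain–Marcus theorem for triangular arrays (van der Vaart and Wellner 1996, Example 2.11.13) in the following form. Suppose the summands in each array are i.i.d. random functions on a compact Euclidean set. Suppose their supremum norms and Lipschitz constants have uniformly bounded fourth moments, and their covariances converge. Then the centered, normalized sums converge in the supremum norm to a continuous Gaussian process.

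*Step 2: rows with an empty cell select a direction.* For a row whose only empty cell is cell 1, put $\xi=\sqrt{(q-1)/d}\,Q_1N$. This converges, with all moments, to a standard Gaussian vector in $W_1^\perp$.

Recall that $A(y)=|y|^2/\{2(q-1)\}+O(|y|^3)$. When $|Q_1N|/d$ is below a small constant, the maximizing $w$ in $f^*(N,\omega)$ is $O(|Q_1N|/d)$. Then
$$
f^*(N,\omega)=\tfrac12(\omega^\top\xi)_-^2+O(|\xi|^3/\sqrt d),
$$
with Lipschitz constant $O(|\xi|^2)$ in $\omega$. The complementary event has polynomially small probability. On it, the function and its Lipschitz constant are at most $s^{o(1)}$, because all other cells are nonempty.

Thus $M_1^{-1/2}(Z_1-\mathbb EZ_1)$ converges to a continuous Gaussian process $\mathbb G$. Its variance is constant and positive, and its correlation at distinct points is less than one.

Let $\omega_0=\omega_0(s)$ maximize $\mathbb EZ_1$. By passing to subsequences, we may assume that $\omega_0$ converges. Regress $\mathbb G$ on its value at the limit point. The residual process is bounded and independent of that value. Outside any neighborhood of the point, the regression coefficient is at most a constant less than one. A sufficiently large value at that point therefore dominates the process outside the neighborhood. It follows that
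$$
E_0=\big\{Z_1(\omega)\le Z_1(\omega_0)-\sqrt{M_1}\ \text{ whenever }|\omega-\omega_0|\ge1/2\big\}
$$
has probability bounded away from zero.

*Step 3: full rows select a class and a slope.* For a full row, $\sqrt m\,v$ converges to $\zeta\sim\mathcal N(0,I-\mathbf 1\mathbf 1^\top/q)$. Put $a=q/(q-1)$. The row's contributions to $G(W_k)$ and $\Lambda_k$ converge jointly to $a\zeta_k^2/2$ and $a\zeta_kQ_k\zeta$, with bounded fourth moments. By exchangeability, the first has the same mean for all $k$, and the second has mean zero.

The other rows contribute at most $s^{1-\tau+o(1)}=o(\sqrt s/\log s)$. Therefore, jointly in $k$,
$$
s^{-1/2}\big(G(W_1)-G(W_k),\ \Lambda_k\big)\ \Rightarrow\ \Big(\frac a2(\Gamma_{11}-\Gamma_{kk}),\ aQ_k\Gamma e_k\Big),
$$
asymptotically independently of the rows with empty cells. Here $\Gamma$ is centered Gaussian with the covariance of $\zeta\zeta^\top$. It has full support among symmetric matrices with $\Gamma\mathbf 1=0$.

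The matrices $b\,e_1^\circ e_1^{\circ\top}\pm(e_1^\circ\omega_0^\top+\omega_0e_1^{\circ\top})$ satisfy $aQ_1\Gamma e_1=\pm\omega_0$. As $b\to\infty$, they have $\Gamma_{11}-\Gamma_{kk}\to\infty$ for $k\neq1$. Define
$$
E_\pm=\big\{G(W_1)>G(W_k)+\sqrt s\ \text{ for all }k\ne1,\quad|s^{-1/2}\Lambda_1\mp\omega_0|<1/4\big\}.
$$
Both $E_0\cap E_+$ and $E_0\cap E_-$ then have probability bounded away from zero.

*Step 4: the sign decides existence.* On either event, Proposition 2 and (10) show that every space with $G\ge G(W_1)+\max Z_1$ is $W_1$ itself or has the form $W_1(\varepsilon\omega)$ with $|\omega-\omega_0|<1/2$. For these directions, $\pm\Lambda_1^\top\omega>\sqrt s/2$ on $E_\pm$. The space $W_1$ cannot carry a solution, by (9).

On $E_0\cap E_-$, (10) puts every remaining candidate strictly below $G(W_1)+\max Z_1\le\sup G$. Hence there is no solution.

On $E_0\cap E_+$, apply (11) at a maximizer of $Z_1$. This gives $\sup G>G(W_1)+\max Z_1$. For the given data, (10) then shows that a likelihood-maximizing sequence eventually uses spaces $W_1(\delta)$ with $\delta$ in a compact set that excludes zero. None of these spaces contains a coordinate vector. Every row has at most one empty cell, and
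$$
\ell(N,\theta)\le d\log q-\sum_lN_l(\max\theta-\theta_l).
$$
The last sum is positive for centered unit vectors in these spaces, and by compactness it is bounded away from zero. Thus the centered logits of the sequence are bounded, and a limit point is a solution. This proves the two bounds on $P_s$.

*Step 5: three classes.* For $q=3$, each $W_k^\perp$ has only two unit vectors. The Gaussian limits above are nondegenerate. Hence, with high probability, the gaps between the $G(W_k)$ and the norms $|\Lambda_k|$ all exceed $\sqrt s/\log s$, and the two values of $Z_k$ differ by more than $\sqrt{M_k}/\log s$.

Step 4 applies with these margins. A solution exists if and only if $\Lambda_k^\top\omega^*>0$, where $k$ maximizes $G(W_k)$ and $\omega^*$ maximizes $Z_k$. With high probability, the full rows determine $k$ and the direction of $\Lambda_k$. The direction $\omega^*$ is determined by rows independent of them. Its two values are equally likely, by the symmetry exchanging the other two classes. Therefore $P_s\to1/2$. ∎
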